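\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathrm{br}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QRE}{\mathrm{QRE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\uG}{\overline{G}}
\newcommand{\uE}{\overline{E}}
\newcommand{\cq}{\check{q}}
\newcommand{\cu}{\check{u}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\aalpha}{\overline{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Exponential Cost of Missing Observations\\ in Generalized Individual Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

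\begin{document}
\maketitle

\begin{abstract}
This paper determines how partial observations affect the time that generalized individual Q-learning needs to reach quantal response equilibrium. Donmez and Sayin proved that these dynamics converge asymptotically in zero-sum and potential polymatrix games, and left the effect of observations on the rate open. We prove finite-time bounds for the unmodified dynamics under every observability graph. At temperature $\tau$, the learning time is polynomial except for one factor $e^{R/\tau}$, where $R$ is the range of the \emph{unobserved} part of the payoffs only. This exponent is exact. If each pairwise payoff lies in $[-1/2,1/2]$, the worst-case learning time under the best step sizes is $e^{d/\tau}$ up to powers of $\tau$, where $d$ is the largest number of neighbors that one agent cannot observe. A single missing link can cause an exponential delay for every step-size sequence, even when all estimates start from zero.
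\end{abstract}

\section{Introduction}

Agents in a network usually see the actions of only some of the agents who affect their payoffs. The generalized individual Q-learning dynamics of Donmez and Sayin \cite{DS} are designed for this setting. An agent treats observed opponents as in smoothed fictitious play \cite{HS}, and learns the rest of its payoff as in individual Q-learning \cite{LC}. The main theorem of \cite{DS} gives almost sure convergence to quantal response equilibrium (QRE) in zero-sum and potential polymatrix games. Its conclusion is the same for all observability graphs. The gain from observations is shown there by simulation, and an analytical account is listed as an open direction.

This paper gives such an account. The obstacle is that the payoff-based update divides the step size by the probability of the chosen action and truncates the ratio at one. The proof in \cite{DS} waits until truncation stops. The length of this wait is governed by the least likely action, so it can be exponential in the \emph{whole} payoff range divided by $\tau$, even when almost everything is observed. We analyze the dynamics while truncation is still active.

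Our work is related to three lines of research. The first concerns exact expected payoffs. For continuous-time Q-learning, the relative entropy to the QRE is a Lyapunov function in zero-sum polymatrix games \cite{LPS}, and the regularized potential is one in potential games \cite{CGM}. We use both functions. The paper \cite{CGM} also has asymptotic results for payoff-based schemes, and \cite{CCC} gives discrete-time rates in potential games with exact payoff vectors.

The second line concerns payoff-based smoothed best responses in zero-sum games \cite{Chen23,Chen24,FOW}. These schemes add a separate, slower strategy update. The constants in \cite{Chen23} are exponential in $1/\tau$. Polynomial guarantees are obtained in \cite{Chen24} by forced exploration and in \cite{FOW} by controlling how fast the strategies approach the boundary.

The third line designs mirror-descent and related methods with polynomial last-iterate rates in two-agent zero-sum games, without observed actions \cite{Cai,Fiegel} or with them \cite{Hait,Zhang}. None of these finite-time results covers the dynamics of \cite{DS}. We know of no earlier finite-time bound for those dynamics under partial observations.

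We strengthen the main theorem of \cite{DS} as follows, without changing the algorithm.
\begin{itemize}
\item Theorem \ref{thm:main} gives a last-iterate $O(1/k)$ bound in zero-sum polymatrix games and a time-averaged bound in all finite potential games. Only unobserved payoffs enter the exponent. The theorem also contains the almost sure conclusions of \cite{DS}.
\item Theorem \ref{thm:exponent} identifies the exact exponent of the worst-case learning time for every symmetric interaction graph and every observability graph. This time is polynomial in $1/\tau$ if and only if every interaction is observed.
\item Proposition \ref{prop:zero} shows that the exponent cannot be improved by starting from zero estimates. Proposition \ref{prop:constant} gives the exact contribution of each link to the long-run error in a fixed zero-sum game.
\end{itemize}
The lower bounds concern these dynamics, not all learning rules.

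Sections \ref{sec:pre} and \ref{sec:algo} describe the games and the dynamics. Section \ref{sec:main} gives the convergence results, and Section \ref{sec:examples} gives the examples that show their sharpness. Section \ref{sec:conclusion} concludes. The propositions are proved in the appendices.

\section{Preliminary: Polymatrix Games}\label{sec:pre}

Let $I$ be a set of $n$ agents. Agent $i$ has a finite action set $A^i$, mixed strategies $\Delta^i$, and a payoff function $u^i$ on $A=\prod_jA^j$. Put $m:=\sum_i|A^i|\geq n$. We identify actions with vertices of $\Delta^i$ and extend functions on $A$ multilinearly to mixed profiles.

The game is a \emph{polymatrix game} on the directed graph $G=(I,E)$ if
\[
u^i(a)=\sum_{j:(i,j)\in E}u^{ij}(a^i,a^j).
\]
It is \emph{zero-sum} if $\sum_iu^i\equiv0$. A finite game, polymatrix or not, is a \emph{potential game} if there is $\phi:A\to\mathbb{R}$ such that $u^i-\phi$ does not depend on $a^i$, for each $i$.

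Given a temperature $\tau>0$, the smoothed best response to $q\in\mathbb{R}^{A^i}$ is
\[
\br^i(q)(a)=\frac{\exp(q(a)/\tau)}{\sum_{\tilde a\in A^i}\exp(q(\tilde a)/\tau)}.
\]
Write $U^i(\pi):=u^i(\cdot,\pi^{-i})$. A vector without an agent index is stacked over all agents. A profile $\pi$ is a \emph{QRE} if $\pi=\br(U(\pi))$, and one always exists \cite{MP}. As in \cite{DS}, the QRE-gap is
\[
\QRE(\pi):=\sum_{i\in I}\big|\ip{\pi^i-\br^i(U^i(\pi))}{U^i(\pi)}\big|.
\]

Let $H$ be the Shannon entropy and $D(p^i\|\mu^i)=\sum_ap^i(a)\log(p^i(a)/\mu^i(a))$ the relative entropy. For profiles, $D(p\|\mu):=\sum_iD(p^i\|\mu^i)$. The entries of $p^i-\mu^i$ sum to zero, so together with Pinsker's inequality we have
\begin{equation}\label{eq:pinsker}
2\|p^i-\mu^i\|_2^2\leq\|p^i-\mu^i\|_1^2\leq2D(p^i\|\mu^i).
\end{equation}
For vectors indexed by actions, $\Var_\mu$ and $\Cov_\mu$ denote variance and covariance when the action is drawn from $\mu$.

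\section{Generalized Individual Q-learning}\label{sec:algo}

The observability graph $\uG=(I,\uE)$ contains $(i,j)$ if agent $i$ sees the actions of agent $j$. It splits each payoff into an observed part and a hidden part:
\[
u^i=\cu^i+\hu^i,\qquad \cu^i:=\sum_{j:(i,j)\in E\cap\uE}u^{ij},\qquad \hu^i:=\sum_{j:(i,j)\in E\setminus\uE}u^{ij}.
\]
In a game that is not polymatrix, $\cu^i$ may be any known function of $a^i$ and the actions that agent $i$ sees, and $\hu^i:=u^i-\cu^i$. In both cases the agent recovers $\hu^i(a_k)$ from the payoff it receives. Algorithm \ref{alg} states the dynamics of \cite{DS}, with deterministic step sizes $\alpha_k\in(0,1)$.

\begin{algorithm}[h]
\caption{Generalized individual Q-learning \cite{DS}, for agent $i$}\label{alg}
\begin{algorithmic}
\STATE {\bf input:} initial estimates $\cq_0^i,\hq_0^i\in\mathbb{R}^{A^i}$
\FOR{$k=0,1,\ldots$}
\STATE let $q_k^i=\cq_k^i+\hq_k^i$ and $\mu_k^i=\br^i(q_k^i)$
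\STATE draw $a_k^i\sim\mu_k^i$, independently of the other agents given the past
\STATE for each $a\in A^i$, let $\aalpha_k^i(a)=\mathbb{I}_{\{a=a_k^i\}}\min\{1,\alpha_k/\mu_k^i(a)\}$ and
\STATE \qquad $\cq_{k+1}^i(a)=\cq_k^i(a)+\alpha_k\big(\cu^i(a,a_k^{-i})-\cq_k^i(a)\big)$
\STATE \qquad $\hq_{k+1}^i(a)=\hq_k^i(a)+\aalpha_k^i(a)\big(\hu^i(a_k)-\hq_k^i(a)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weighted empirical averages of the actions start from any profile $\pi_0$ and follow
\[
\pi_{k+1}=\pi_k+\alpha_k(a_k-\pi_k).
\]

Two dimensionless quantities enter our bounds. The first is any $B\geq1$ such that all values of $\cu^i,\hu^i,\cq_0^i,\hq_0^i$ lie in $[-B\tau,B\tau]$. The second is the \emph{hidden span}
\begin{equation}\label{eq:h}
h:=\frac1\tau\max_{i\in I}\max_{a\in A^i}\operatorname{diam}\Big(\{\hu^i(a,a^{-i}):a^{-i}\in A^{-i}\}\cup\{\hq_0^i(a)\}\Big)\leq2B.
\end{equation}
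Every update is a convex combination. Hence $\cq_k^i(a)$ and $\hq_k^i(a)$ stay in $[-B\tau,B\tau]$, and $\hq_k^i(a)$ stays in the convex hull of the set in \eqref{eq:h}.

\begin{remark}\label{rem:h}
We say that the estimates \emph{start from the prior} $\pi_0$ if $\cq_0^i=\cu^i(\cdot,\pi_0^{-i})$ and $\hq_0^i=\hu^i(\cdot,\pi_0^{-i})$. In a polymatrix game we then have
\[
h=\frac1\tau\max_{i,a}\sum_{j:(i,j)\in E\setminus\uE}\Big(\max_{a^j}u^{ij}(a,a^j)-\min_{a^j}u^{ij}(a,a^j)\Big).
\]
Observing a link deletes its term from this sum, and full observation gives $h=0$.
\end{remark}

\section{Convergence Results}\label{sec:main}

For almost sure convergence we use the same condition as \cite{DS}.

\begin{assumption}\label{assm}
The step sizes satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

For explicit rates we use the following family, which satisfies Assumption \ref{assm} and requires no knowledge of $h$:
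\begin{equation}\label{eq:steps}
\alpha_k=\frac{c}{k+4Bc},\qquad c\geq8B.
\end{equation}
A potential game can have several QRE. There we measure progress by
\[
\mathcal{E}_k:=D(\nu_k\|\mu_k)+\|\mu_k-\pi_k\|_2^2,\qquad\text{where }\nu_k:=\br(U(\pi_k)).
\]
This vanishes exactly when $\pi_k$ is a QRE and the agents currently play it.

\begin{theorem}[Main Result]\label{thm:main}
Let all agents follow Algorithm \ref{alg}, with any observability graph, temperature and initial estimates. Put
\[
\Gamma:=4nB^2+2mh^2e^{h+1}.
\]
\begin{enumerate}
\item[(i)] In a zero-sum polymatrix game with step sizes \eqref{eq:steps}, the unique QRE $\pi_*$ satisfies
\begin{equation}\label{eq:zs}
\E\big[D(\pi_*\|\mu_k)+\|\pi_k-\pi_*\|_2^2\big]\leq\frac{4c^2\,\Gamma}{k+4Bc}\qquad\forall k\geq0.
\end{equation}
\item[(ii)] In a finite potential game with step sizes $\alpha_k\leq1/(4B)$, for all $k_1<k_2$,
\begin{equation}\label{eq:pot}
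\sum_{k=k_1}^{k_2-1}\alpha_k\E[\mathcal{E}_k]\leq Cm^3B^6\Big(1+\Gamma\sum_{k=k_1}^{k_2-1}\alpha_k^2\Big),
\end{equation}
where $C$ is an absolute constant. In particular, with step sizes \eqref{eq:steps} and $K\geq4Bc$,
\begin{equation}\label{eq:pot2}
\frac1K\sum_{k=K}^{2K-1}\E[\mathcal{E}_k]\leq3Cm^3B^6\Big(\frac1c+\frac{c\,\Gamma}{K}\Big).
\end{equation}
\item[(iii)] In both classes of games, under Assumption \ref{assm} alone, almost surely
\[
\QRE(\pi_k)\to0,\qquad\|q_k-U(\pi_k)\|_2\to0,\qquad\|\mu_k-\pi_k\|_2\to0.
\]
\end{enumerate}
\end{theorem}

The errors in (i) and (ii) control the QRE-gap. As shown in the proof, they satisfy, respectively,
\begin{equation}\label{eq:gap}
\QRE(\pi_k)\leq6nB^2\tau\sqrt m\,\|\pi_k-\pi_*\|_2\qquad\text{and}\qquad\QRE(\pi_k)\leq2B\tau\sqrt{2m\mathcal{E}_k}.
\end{equation}
With a suitable $c$, the right-hand sides of \eqref{eq:zs} and \eqref{eq:pot2} fall below $\epsilon\in(0,1)$ after $e^h\,\mathrm{poly}(m,B)/\epsilon$ and $e^h\,\mathrm{poly}(m,B)/\epsilon^2$ stages, respectively. Observed payoffs affect only the polynomial.

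\begin{proof}
Dividing payoffs and estimates by $\tau$ does not change the play, and it divides the QRE-gap by $\tau$. So we take $\tau=1$ here and in Appendices \ref{app:drift} and \ref{app:pot}. Let $\delta:=1/(4B)$, and let $\E_k$ be expectation given the play before stage $k$. The entries of $q_k$ and $U(\pi)$ lie in $[-2B,2B]$. We also have
\begin{equation}\label{eq:lip}
\|U^i(\pi)-U^i(\pi')\|_\infty\leq2B\|\pi-\pi'\|_1,\qquad\|\br^i(v)-\br^i(v')\|_1\leq\|v-v'\|_\infty.
\end{equation}
The first bound follows from multilinearity and the second from \eqref{eq:taylor} below.

To check \eqref{eq:gap}, note that $\QRE(\pi_k)\leq2B\|\pi_k-\nu_k\|_1$. This norm is at most $(1+2nB)\|\pi_k-\pi_*\|_1$ by \eqref{eq:lip}, and at most $\sqrt{2m\mathcal{E}_k}$ by \eqref{eq:pinsker}.

The main step is the following inequality. It holds in every finite game and assumes no lower bound on the action probabilities.

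\begin{proposition}\label{prop:drift}
Suppose $\alpha_k\leq\delta$. Let $v$ be determined by the play before stage $k$, and let $p=\br(v)$. Then
\[
\E_kD(p\|\mu_{k+1})\leq(1-\delta\alpha_k)D(p\|\mu_k)+\alpha_k\ip{\mu_k-p}{U(\mu_k)-v}+\Gamma\alpha_k^2.
\]
\end{proposition}

\emph{Zero-sum games.} The map $U$ is linear, and $\ip{\pi}{U(\pi)}=\sum_iu^i(\pi)=0$ for all profiles $\pi$. Substitute $\pi=p+s(\mu-p)$ and take the coefficient of $s^2$. This gives
\[
\ip{\mu-p}{U(\mu)-U(p)}=0
\]
for all profiles $\mu,p$. If both are QRE, the left-hand side equals $D(p\|\mu)+D(\mu\|p)$, so the QRE is unique.

Let $X_k:=D(\pi_*\|\mu_k)$ and $Y_k:=\|\pi_k-\pi_*\|_2^2$. Proposition \ref{prop:drift} with $v=U(\pi_*)$ gives the first of the inequalities
\begin{equation}\label{eq:XY}
\E_kX_{k+1}\leq(1-\delta\alpha_k)X_k+\Gamma\alpha_k^2,\qquad
\E_kY_{k+1}\leq(1-\alpha_k)Y_k+\alpha_kX_k+n\alpha_k^2.
\end{equation}
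The second follows from convexity, \eqref{eq:pinsker}, and $\E_k\|a_k-\mu_k\|_2^2\leq n$.

Write $t=k+4Bc$ and $Q=c^2\Gamma$. We show by induction that $\E X_k\leq Q/t$ and $\E Y_k\leq3Q/t$. This holds at $k=0$, since $X_0\leq8nB$, $Y_0\leq2n$ and $Q/(4Bc)\geq cnB\geq 8nB$. For the induction step we use $\delta\alpha_k\geq2/t$, $n\alpha_k\leq Q/t$ and $\alpha_k\geq3/t$:
\[
\E X_{k+1}\leq\Big(1-\frac2t\Big)\frac Qt+\frac Q{t^2}\leq\frac Q{t+1},\qquad
\E Y_{k+1}\leq\Big(1-\frac{\alpha_k}3\Big)\frac{3Q}t\leq\frac{3Q}{t+1}.
\]
This proves (i).

\emph{Potential games.} Let $\Phi(\mu):=\phi(\mu)+\sum_iH(\mu^i)$. The increase of $\Phi$ alone does not control the error, because it is tiny when a better action has tiny probability. It does show that play moves slowly, and Proposition \ref{prop:drift} then forces each agent to approach its smoothed best response. The next proposition makes this precise. Write
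\[
S_k:=\|\mu_k-\pi_k\|_2^2,\qquad T_k:=D(\nu_k\|\mu_k),
\]
so that $\mathcal{E}_k=S_k+T_k$.

\begin{proposition}\label{prop:pot}
In a potential game there are variables $J_k\geq0$, determined by the play before stage $k$, such that whenever $\alpha_k\leq\delta$,
\begin{align}
\E_k\Phi(\mu_{k+1})&\geq\Phi(\mu_k)+\tfrac12\alpha_kJ_k-12nB\,\Gamma\alpha_k^2,\label{eq:Phi}\\
\E_kS_{k+1}&\leq(1-\alpha_k)S_k+\alpha_kJ_k+9\,\Gamma\alpha_k^2,\label{eq:S}\\
\E_kT_{k+1}&\leq(1-\tfrac12\delta\alpha_k)T_k+1058\,nmB^4\alpha_kS_k+23\,nmB\,\Gamma\alpha_k^2.\label{eq:T}
\end{align}
\end{proposition}

With $L:=1100\,nmB^4$, define the Lyapunov function
\[
V_k:=T_k+LS_k+2L\big(\max\Phi-\Phi(\mu_k)\big).
\]
We have $T_k\leq8nB$ and $S_k\leq2n$. Changing one action changes $\phi$ by at most $4B$, so the range of $\Phi$ is at most $4nB+m$. Hence $0\leq V_k\leq13mBL$. When we combine \eqref{eq:Phi}--\eqref{eq:T}, the terms in $J_k$ cancel, leaving
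\[
\E_kV_{k+1}\leq V_k-\tfrac12\delta\alpha_k\mathcal{E}_k+34\,nBL\,\Gamma\alpha_k^2.
\]
Taking expectations and summing gives \eqref{eq:pot} with $C=3\cdot10^5$. For $K\geq4Bc$ and $K\leq k<2K$, the step sizes \eqref{eq:steps} lie in $[c/(3K),c/K]$. This gives \eqref{eq:pot2}.

\emph{Almost sure convergence.} We use the following consequence of the Robbins--Siegmund theorem \cite{RS}. Let $Z_k,r_k\geq0$ be adapted, with $\sum_kr_k<\infty$ almost surely. Suppose $\sum_k\alpha_k=\infty$ and, for some $\kappa>0$ and all large $k$,
\[
\E_kZ_{k+1}\leq(1-\kappa\alpha_k)Z_k+r_k.
\]
Then $Z_k\to0$ and $\sum_k\alpha_kZ_k<\infty$ almost surely.

Under Assumption \ref{assm}, $\alpha_k\leq\delta$ for all large $k$. In zero-sum games, apply this fact to $X_k$ and then to $Y_k$ in \eqref{eq:XY}, and note that $S_k\leq2X_k+2Y_k$. In potential games, summing \eqref{eq:Phi} gives $\sum_k\alpha_k\E J_k<\infty$, so we can apply it to $S_k$ and then to $T_k$. In both cases $S_k\to0$ and $\sum_k\alpha_kS_k<\infty$ almost surely, and $\QRE(\pi_k)\to0$ by \eqref{eq:gap}.

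Finally, let $e_k:=q_k-U(\pi_k)$. Since $\mu_k^i(a)\geq e^{-4B}/m$, truncation stops after a deterministic time. From then on, $\|e_{k+1}-e_k\|_2=O(\alpha_k)$ and $\E_kq_{k+1}=q_k+\alpha_k(U(\mu_k)-q_k)$. Multilinearity and the conditional independence of the actions give, at every stage,
\begin{equation}\label{eq:mean}
\E_kU(\pi_{k+1})=U\big(\pi_k+\alpha_k(\mu_k-\pi_k)\big).
\end{equation}
By \eqref{eq:lip}, we get $\E_ke_{k+1}=(1-\alpha_k)e_k+O(\alpha_k\sqrt{S_k})$ for large $k$. Therefore
\[
\E_k\|e_{k+1}\|_2^2\leq(1-\alpha_k)\|e_k\|_2^2+O(\alpha_kS_k+\alpha_k^2),
\]
and the same fact yields $e_k\to0$ almost surely.
\end{proof}

We next show that the exponent in $\Gamma$ is the right one for every observability graph. Fix a symmetric interaction graph $G$, an observability graph $\uG$, and an integer $\overline m\geq2$. The \emph{hidden degree} is
\[
d:=\max_{i\in I}\big|\{j:(i,j)\in E\setminus\uE\}\big|.
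\]
Let $\mathcal{C}$ be either the zero-sum or the potential polymatrix games on $G$ with $|A^i|\leq\overline m$ and $|u^{ij}|\leq1/2$. Define the \emph{learning time} $K_*(\tau)$ as the least $K\geq1$ for which some step-size sequence guarantees
\[
\frac1K\sum_{k=K}^{2K-1}\E[\QRE(\pi_k)]\leq\tau^3
\]
for all games in $\mathcal{C}$, with the estimates starting from any prior. Any higher fixed power of $\tau$ could replace $\tau^3$.

\begin{theorem}[Exact Exponent]\label{thm:exponent}
For either class $\mathcal{C}$, as $\tau\to0$,
\[
\log K_*(\tau)=\frac d\tau+O\Big(\log\frac1\tau\Big).
\]
In particular, $K_*(\tau)$ is bounded by a polynomial in $1/\tau$ if and only if $E\subset\uE$.
\end{theorem}

\begin{proof}
For $\tau\leq1$ we may take $B=n/\tau$. We have $m\leq n\overline m$, and $h\leq d/\tau$ by Remark \ref{rem:h}. Let $\overline\Gamma=O(\tau^{-2}e^{d/\tau})$ be the value of $\Gamma$ at these upper bounds. Use \eqref{eq:steps} with $c=\tau^{-r}$, and take $K=\lceil c^3\overline\Gamma\rceil$. The bound \eqref{eq:zs} is then at most $4/c$ for $k\geq K$, and the bound \eqref{eq:pot2} is at most $6Cm^3B^6/c$. By \eqref{eq:gap} and Jensen's inequality, a large enough constant $r$ gives the required accuracy for all small $\tau$. This proves the upper bound.

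The lower bound is trivial for $d=0$. For $d\geq1$ and small $\tau$, we have $\tau^2/16>\tau^3$, so Proposition \ref{prop:graph} below gives $K_*(\tau)\geq\frac14(\tau/(8d))^{2d}e^{d/\tau}$.
\end{proof}

\begin{remark}
The exponent depends on how the missing links are distributed among the agents. Let $G$ be complete and $n\geq3$. Hiding the $n$ links of a directed cycle gives the exponent $1/\tau$. Hiding only the $n-1$ links of one agent gives $(n-1)/\tau$, the same as having no observations at all.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

In the first two examples every agent has the actions $\{0,1\}$, which we treat as numbers in payoff formulas. A sign $\theta$ selects a potential game ($\theta=1$) or a zero-sum game ($\theta=-1$).

\emph{An example for every graph.} Let agent $1$ have a set $\mathcal{N}$ of $d\geq1$ hidden neighbors. Put $\eta:=\tau\log(8d/\tau)$, and let $\tau$ be so small that $\tau\leq\eta\leq1/2$. For $j\in\mathcal{N}$, set $u^{1j}(a^1,a^j)=F(a^1,a^j)$ and $u^{j1}(a^j,a^1)=\theta F(a^1,a^j)$, where
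\[
F(0,0)=\tfrac12-\eta-\theta\eta,\qquad F(0,1)=\tfrac12-\eta,\qquad F(1,0)=-\tfrac12,\qquad F(1,1)=\tfrac12-\eta+\tfrac\tau d.
\]
All other sub-payoffs are zero. Then $|F|\leq1/2$. The game is zero-sum for $\theta=-1$, and $u^1$ is a potential for $\theta=1$.

\begin{proposition}\label{prop:graph}
In this game, let the estimates start from the prior in which every agent plays $0$. For every step-size sequence, with probability at least $1/2$,
\[
\QRE(\pi_k)\geq\frac{\tau^2}8\qquad\text{for all }k\leq\frac12\Big(\frac\tau{8d}\Big)^{2d}e^{d/\tau}.
\]
\end{proposition}

\emph{One hidden link and zero initial estimates.} The first example uses a misleading prior. In the next one, all actions are equally likely at the start. Agent $1$ has an action with a visible cost and a hidden benefit. Early mistakes of the observed agents suppress this action before its benefit is learned, and the visible cost then keeps it suppressed.

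Given $h\geq25$, let $M=100h$, $N=\lceil24h\rceil$ and $n=N+2$. The only missing observation is that agent $1$ does not see agent $2$. In units of $\tau$, the payoffs are
\begin{equation}\label{eq:game}
\begin{gathered}
u^1=a^1\Big(ha^2-(h-1)-M\sum_{j\geq3}a^j\Big),\\
u^2=a^2(2M+\theta ha^1),\qquad u^j=-a^j(2M+\theta Ma^1)\quad(j\geq3).
\end{gathered}
\end{equation}
The cost $-(h-1)a^1$ is part of the observed sub-payoff $u^{13}$, so $\hu^1=ha^1a^2$.

For $\theta=1$, the function $u^1+2Ma^2-2M\sum_{j\geq3}a^j$ is a potential. For $\theta=-1$, the total payoff has the form $\sum_jf^j(a^j)$. We make the game zero-sum by subtracting each $f^j(a^j)$ from the payoff of some agent outside $\{1,j\}$. That agent sees $j$, so all its estimates shift equally. Neither the play nor the QRE-gap changes.

\begin{proposition}\label{prop:zero}
In either version of the game \eqref{eq:game}, let all estimates start from zero and let $\pi_0$ be uniform. Then the hidden span is $h$, we have $m=O(h)$, and we may take $B=O(h^2)$. For every step-size sequence, with probability at least $1/3$,
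\[
\min\{\QRE(\pi_k),\QRE(\mu_k)\}>\frac\tau{10}\qquad\text{for all }k\leq\frac{e^h}{100}.
\]
\end{proposition}

For these games Theorem \ref{thm:main} gives a learning time of $e^h\,\mathrm{poly}(h)$. Its exponent is thus exact even with zero initial estimates and step sizes tuned to the game.

\emph{A fixed game in the long run.} The examples above concern the worst case. In a fixed zero-sum game, the rate $1/k$ in \eqref{eq:zs} has an exact constant, with one term for each link. Let $\tilde u^{ij}(a^i,a^j):=u^{ij}(a^i,a^j)-u^{ij}(a^i,\pi_*^j)$. With $a^j\sim\pi_*^j$, define
\[
\sigma_{ij}:=\begin{cases}
\E\big[\Var_{\pi_*^i}\big(\tilde u^{ij}(\cdot,a^j)\big)\big]&\text{if }(i,j)\in\uE,\\[1mm]
\sum_{a\in A^i}\big(1-\pi_*^i(a)\big)\,\E\big[\tilde u^{ij}(a,a^j)^2\big]&\text{if }(i,j)\notin\uE.
\end{cases}
\]

\begin{proposition}\label{prop:constant}
In the setting of Theorem \ref{thm:main}(i),
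\[
\lim_{k\to\infty}k\,\E D(\pi_*\|\mu_k)=\frac{c^2}{2(2c-1)\tau^2}\sum_{(i,j)\in E}\sigma_{ij}.
\]
Adding a link to $\uE$ never increases this limit.
\end{proposition}

If each link is observed with probability $p$, as in the simulations of \cite{DS}, the mean of this limit is a nonincreasing affine function of $p$.

\section{Conclusion}\label{sec:conclusion}

We strengthened the asymptotic guarantee for generalized individual Q-learning to finite-time bounds that hold under every observability graph. Observed interactions cost only polynomial factors. Unobserved interactions cost the factor $e^h$, and no choice of step sizes removes it in the worst case.

Three questions remain: (i) finding the best polynomial factors, which we have not optimized, (ii) obtaining finite-time last-iterate bounds in potential games, where our bound is an average over stages, and (iii) extending the analysis to stochastic games.

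\appendix
\section{Proof of Proposition \ref{prop:drift}}\label{app:drift}

\emph{Softmax calculus.} Fix one agent and vectors $q,z$. For $s\in[0,1]$, let $\rho_s:=\br(q+sz)$, and let $\xi:=\max_s\Var_{\rho_s}(z)\leq\|z\|_\infty^2$. Differentiating in $s$ gives
\[
\dot\rho_s(a)=\rho_s(a)\big(z(a)-\ip{\rho_s}z\big),\qquad
\ddot\rho_s(a)=\rho_s(a)\big[(z(a)-\ip{\rho_s}z)^2-\Var_{\rho_s}(z)\big].
\]
Thus $\ip{\dot\rho_s}f=\Cov_{\rho_s}(z,f)$ for every vector $f$. Moreover, $\|\dot\rho_s\|_1^2\leq\Var_{\rho_s}(z)$ and $\|\ddot\rho_s\|_1\leq2\xi$. Hence
\begin{equation}\label{eq:taylor}
\|\rho_1-\rho_0\|_1\leq\sqrt\xi,\qquad\|\rho_1-\rho_0-\dot\rho_0\|_1\leq\xi.
\end{equation}
For any distribution $p$, the function $s\mapsto D(p\|\rho_s)$ has first derivative $\ip{\rho_s-p}z$ and second derivative $\Var_{\rho_s}(z)$. Therefore
\begin{equation}\label{eq:KL}
D(p\|\rho_1)\leq D(p\|\rho_0)+\ip{\rho_0-p}z+\xi/2.
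\end{equation}

Now drop the stage index. Let $z^i:=q_{k+1}^i-q_k^i$, let $\rho_s^i$ and $\xi^i$ be the corresponding quantities for agent $i$, and let $\Xi:=\sum_i\xi^i$. Split $z^i=\check z^i+\widehat z^i$ into the increments of the two estimates. We have $\|\check z^i\|_\infty\leq2B\alpha$. The vector $\widehat z^i$ is supported on $a_k^i$, and
\begin{equation}\label{eq:jump}
|\widehat z^i(a_k^i)|\leq h\min\{1,\alpha/\mu^i(a_k^i)\}.
\end{equation}

\emph{The mean increment.} By the independence of the actions,
\[
\E_k\widehat z^i(a)=\min\{\mu^i(a),\alpha\}\big(\hu^i(a,\mu^{-i})-\hq^i(a)\big).
\]
Hence $\E_kz=\alpha(g-b)$, where $g:=U(\mu)-q$ and the truncation bias $b$ is given by
\begin{equation}\label{eq:bias}
b^i(a):=\Big(1-\frac{\mu^i(a)}\alpha\Big)_+\big(\hu^i(a,\mu^{-i})-\hq^i(a)\big),\qquad|b^i(a)|\leq h\,\mathbb{I}_{\{\mu^i(a)<\alpha\}}.
\end{equation}

\emph{The second-order term.} Any two entries of $z^i$ differ by at most $h+4B\alpha\leq h+1$. So $\rho_s^i(a)\leq e^{h+1}\mu^i(a)$ for all $s$ and $a$. By \eqref{eq:jump},
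\[
\xi^i\leq2(2B\alpha)^2+2e^{h+1}\mu^i(a_k^i)\frac{h^2\alpha^2}{\mu^i(a_k^i)^2}.
\]
Since $\E_k[1/\mu^i(a_k^i)]=|A^i|$, we obtain
\begin{equation}\label{eq:Xi}
\E_k\Xi\leq(8nB^2+2mh^2e^{h+1})\alpha^2\leq2\Gamma\alpha^2.
\end{equation}

\emph{Absorbing the bias.} The bias need not be small, but it is supported on rarely played actions. If $p$ gives those actions much weight, then $D(p\|\mu)$ is large enough to absorb it. Let $\lambda:=1/(1-\delta)\leq4/3$. Since $\delta h\leq1/2$, we have $\lambda h=h+\lambda\delta h\leq h+1$. Jensen's inequality and $\log x\leq x-1$ give
\[
\lambda\ip{p^i}{b^i}-D(p^i\|\mu^i)\leq\log\sum_a\mu^i(a)e^{\lambda b^i(a)}\leq\sum_a\mu^i(a)\big(e^{\lambda b^i(a)}-1\big).
\]
Subtract $\lambda\ip{\mu^i}{b^i}$, divide by $\lambda$, and sum over the agents. Using $e^x-1-x\leq x^2e^{|x|}/2$ and \eqref{eq:bias}, we get
\begin{equation}\label{eq:absorb}
\ip{p-\mu}b\leq(1-\delta)D(p\|\mu)+mh^2e^{h+1}\alpha.
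\end{equation}

For each agent, $v^i-q^i$ and $\log(p^i/\mu^i)$ differ by a constant. Hence
\[
\ip{\mu-p}{v-q}=-D(p\|\mu)-D(\mu\|p)\leq-D(p\|\mu).
\]
Summing \eqref{eq:KL} over the agents and taking expectations gives
\[
\E_kD(p\|\mu_{k+1})\leq(1-\alpha)D(p\|\mu)+\alpha\ip{\mu-p}{U(\mu)-v}+\alpha\ip{p-\mu}b+\tfrac12\E_k\Xi.
\]
Inserting \eqref{eq:absorb} and the first bound in \eqref{eq:Xi} proves the proposition. \qed

\section{Proof of Proposition \ref{prop:pot}}\label{app:pot}

We keep the notation of Appendix \ref{app:drift} and set $J:=\sum_i\Var_{\mu^i}(g^i-b^i)$.

\emph{Proof of \eqref{eq:Phi}.} Let $f(s):=\Phi(\rho_s)$. Up to a constant vector, the gradient of $\Phi$ in agent $i$'s strategy at $\rho_s$ is $U^i(\rho_s)-q^i-sz^i$. Therefore
\begin{align*}
f'(s)&=\ip{\dot\rho_s}{U(\rho_s)-q-sz},\\
f''(s)&=\ip{\ddot\rho_s}{U(\rho_s)-q-sz}+\ip{\dot\rho_s}{\tfrac d{ds}U(\rho_s)}-\ip{\dot\rho_s}z.
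\end{align*}
The entries of $U(\rho_s)-q-sz$ lie in $[-4B,4B]$. With \eqref{eq:lip}, this gives
\[
|f''(s)|\leq8B\,\Xi+2B\Big(\sum_i\sqrt{\xi^i}\Big)^2+\Xi\leq11nB\,\Xi.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:bias},
\[
\E_kf'(0)=\alpha\sum_i\Cov_{\mu^i}(g^i-b^i,g^i)\geq\frac\alpha2J-\frac\alpha2\sum_i\Var_{\mu^i}(b^i)\geq\frac\alpha2J-\frac12mh^2\alpha^2.
\]
Taylor's formula and \eqref{eq:Xi} now give \eqref{eq:Phi}.

\emph{Proof of \eqref{eq:S}.} We have $\mu_{k+1}-\pi_{k+1}=(\mu-\pi)+(\rho_1-\rho_0)-\alpha(a_k-\pi)$. Expand the square, and use \eqref{eq:taylor}, $\|\mu-\pi\|_\infty\leq1$ and $\|a_k-\pi\|_2^2\leq2n$:
\[
\E_kS_{k+1}\leq(1-2\alpha)S+2\ip{\mu-\pi}{\E_k\dot\rho_0}+4\E_k\Xi+4n\alpha^2.
\]
The vector $\dot\rho_0$ is linear in $z$, so $\|\E_k\dot\rho_0\|_2^2\leq\sum_i\Var_{\mu^i}(\E_kz^i)=\alpha^2J$. The inner-product term is therefore at most $2\alpha\sqrt{SJ}\leq\alpha(S+J)$. Using \eqref{eq:Xi} and $4n\leq\Gamma$ gives \eqref{eq:S}.

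\emph{Proof of \eqref{eq:T}.} Let $v:=U(\pi_k)$, $y:=U(\pi_{k+1})-v$, $\nu:=\nu_k$ and $\nu':=\nu_{k+1}$. By \eqref{eq:lip} and \eqref{eq:mean},
\begin{equation}\label{eq:y}
\|y\|_\infty\leq4nB\alpha,\qquad\|\E_ky\|_\infty\leq2B\alpha\sqrt{mS}.
\end{equation}
The definition of relative entropy gives the identity
\[
T_{k+1}=D(\nu\|\mu_{k+1})+D(\nu'\|\nu)-\ip{\nu'-\nu}z+\ip{\nu'-\nu}{v-q}.
\]
We bound its four terms in order.

For the first term, Proposition \ref{prop:drift}, \eqref{eq:pinsker} and \eqref{eq:lip} give
\[
\E_kD(\nu\|\mu_{k+1})\leq(1-\delta\alpha)T+2B\alpha\sqrt{2nmST}+\Gamma\alpha^2.
\]

For the second, apply \eqref{eq:KL} to each agent with $p=\rho_0=\nu'^i$ and increment $-y^i$. This gives
\[
D(\nu'\|\nu)\leq n\|y\|_\infty^2/2\leq8n^3B^2\alpha^2.
\]

For the third, \eqref{eq:jump} gives $\E_k\|z^i\|_\infty\leq(2B+|A^i|h)\alpha\leq4B|A^i|\alpha$. Also $\|\nu'^i-\nu^i\|_1\leq4nB\alpha$ by \eqref{eq:lip} and \eqref{eq:y}. Hence
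\[
\E_k|\ip{\nu'-\nu}z|\leq16nmB^2\alpha^2.
\]

For the fourth, put $\ell^i:=\log(\nu^i/\mu^i)$, which differs from $v^i-q^i$ by a constant. By \eqref{eq:taylor}, \eqref{eq:y} and $\|v-q\|_\infty\leq4B$,
\[
\E_k\ip{\nu'-\nu}{v-q}\leq\sum_i\Cov_{\nu^i}(\E_ky^i,\ell^i)+64n^3B^3\alpha^2.
\]
Let $T^i:=D(\nu^i\|\mu^i)\leq8B$. Where $\ell^i(a)<0$, we have $\nu^i(a)|\ell^i(a)|\leq\mu^i(a)-\nu^i(a)$. Thus
\[
\sum_a\nu^i(a)|\ell^i(a)|\leq T^i+\|\mu^i-\nu^i\|_1\leq5\sqrt{BT^i}.
\]
The sum of covariances is therefore at most $2\|\E_ky\|_\infty\cdot5\sqrt{nBT}\leq20\alpha\sqrt{nmB^3ST}$.

Adding the four bounds and using $4nB^2\leq\Gamma$, we obtain
\[
\E_kT_{k+1}\leq(1-\delta\alpha)T+23\alpha\sqrt{nmB^3ST}+23\,nmB\,\Gamma\alpha^2.
\]
Finally, $23\sqrt{nmB^3ST}\leq\frac\delta2T+1058\,nmB^4S$, which gives \eqref{eq:T}. \qed

\section{Proof of Proposition \ref{prop:graph}}

We always have $q_k^1(0)\geq d(\frac12-2\eta)$. Until agent $1$ first plays action $1$, we also have $q_k^1(1)=-d/2$. Up to that time, the action has probability at most
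\[
e^{-(1-2\eta)d/\tau}=(8d/\tau)^{2d}e^{-d/\tau}
\]
at each stage. By a union bound, with probability at least $1/2$ we have $\pi_k^1(1)=0$ for all $k$ in the stated range.

It remains to show that $\QRE(\pi)\geq\tau^2/8$ whenever $\pi^1(1)=0$. Let $x:=\sum_{j\in\mathcal{N}}\pi^j(0)$. For agent $1$, the payoff advantage of action $1$ is at least $\tau-2x$. If $x\leq\tau/4$, this advantage is at least $\tau/2$, and the smoothed best response gives the action probability at least $1/2$. Agent $1$ then contributes at least $\tau/4$ to the gap.

For each $j\in\mathcal{N}$, the payoff advantage of action $1$ is exactly $\eta$. If $x>\tau/4$, these agents together contribute at least
\[
\eta\big(x-de^{-\eta/\tau}\big)\geq\eta\tau/8\geq\tau^2/8.
\]
This covers both cases. \qed

\section{Proof of Proposition \ref{prop:zero}}

Take $\tau=1$. The claims about the hidden span, $m$ and $B$ follow directly from \eqref{eq:game}.

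We first show that every profile with $\pi^1(1)\leq0.55$ has $\QRE(\pi)>0.1$. Each agent $j\geq2$ has an action that is dominated by a margin of at least $M$. Let $x^j$ be its probability under $\pi^j$. Agent $j$ contributes at least $M(x^j-e^{-M})$ to the gap. If the gap were at most $0.1$, then
\[
M\sum_{j\geq2}x^j\leq0.1+nMe^{-M}\leq0.15.
\]
Agent $1$'s advantage of action $1$ would be $1-hx^2-M\sum_{j\geq3}x^j\geq0.85$, and its smoothed best response would give that action probability above $0.7$. Agent $1$ alone would then contribute at least $0.85\cdot0.15>0.1$, a contradiction.

It now suffices to keep $\mu_k^1(1)$ and $\pi_k^1(1)$ below $0.55$. Define
\[
\Pi_k:=\prod_{l<k}(1-\alpha_l),\qquad\omega_l:=\frac{\alpha_l}{\Pi_{l+1}},\qquad W_k:=\sum_{l<k}\omega_l=\frac1{\Pi_k}-1.
\]
We have $q_k^1(0)=0$ for all $k$. Solving the recursion for the observed estimate gives
\begin{equation}\label{eq:impulse}
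\cq_k^1(1)=-(h-1)(1-\Pi_k)-\Pi_kZ_k\leq0,\qquad Z_k:=M\sum_{l<k}\omega_l\sum_{j\geq3}a_l^j.
\end{equation}
Let $w:=1/(300h)$ and $k_0:=\sup\{k:W_k<w\}$. This index is deterministic and may be infinite.

\emph{Step 1: little is learned before $k_0$.} Since $\E\sum_{l<k_0}\aalpha_l^1(1)\leq\sum_{l<k_0}\alpha_l\leq w$, Markov's inequality shows that
\[
\Omega_1:=\Big\{h\sum_{l<k_0}\aalpha_l^1(1)\leq0.1\Big\}
\]
has probability at least $29/30$. On $\Omega_1$, for all $k\leq k_0$,
\[
\hq_k^1(1)\leq0.1,\qquad\mu_k^1(1)\leq0.525,\qquad\pi_k^1(1)\leq\tfrac12+w.
\]
If $k_0=\infty$, we are done. Otherwise let $\Omega_2:=\{a_{k_0}^1=0\}$. The event $\Omega_1$ is determined before stage $k_0$, so
\[
\Pr(\Omega_1\cap\Omega_2)\geq\tfrac{29}{30}\cdot0.475>0.45.
\]

\emph{Step 2: the observed agents suppress action $1$.} For $l\leq k_0$ and $j\geq3$,
\[
q_l^j(1)-q_l^j(0)\geq-3M(1-\Pi_l)\geq-3Mw=-1.
\]
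Hence $\mu_l^j(1)\geq1/4$. Write $W:=W_{k_0+1}\geq w$. Then $Z_{k_0+1}/M$ is at least $NW/4$ plus the martingale sum
\[
\sum_{l\leq k_0}\omega_l\sum_{j\geq3}\big(a_l^j-\mu_l^j(1)\big),
\]
whose variance is at most $NW^2/4$. By Chebyshev's inequality, outside an event of probability at most $16/N<0.03$,
\[
Z_{k_0+1}\geq MNW/8\geq N/24\geq h.
\]

\emph{Step 3: action $1$ stays suppressed.} Suppose that $\Omega_1\cap\Omega_2$ occurs and $Z_{k_0+1}\geq h$. The sequence $Z_k$ is nondecreasing. By \eqref{eq:impulse}, we have $q_k^1(1)\leq1.1-h$ for $k>k_0$, until agent $1$ next plays action $1$. The probability that it does so before stage $e^h/100$ is at most $e^{1.1}/100<0.04$. Until then $\pi_k^1(1)$ does not increase and $\mu_k^1(1)<1/2$.

The required bounds thus hold for all $k\leq e^h/100$ with probability at least $0.45-0.03-0.04>1/3$. \qed

\section{Proof of Proposition \ref{prop:constant}}

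Take $\tau=1$. The constants in $O(\cdot)$ may depend on the game, $B$ and $c$. We use Chung's lemma \cite{Chung} in the following form. Suppose $\kappa>r>0$, $\beta\geq0$, $t=k+4Bc$, and
\[
x_{k+1}=(1-\kappa/t)x_k+(\beta+o(1))t^{-r-1}.
\]
Then $k^rx_k\to\beta/(\kappa-r)$. If the recursion holds with ``$\leq$'', this value bounds the upper limit.

The strategies $\mu_k$ stay in a compact set of fully mixed profiles. So $D(\mu_k\|\pi_*)=X_k+O(X_k^{3/2})$, where $X_k=D(\pi_*\|\mu_k)$. For large $k$ there is no truncation, and $z_k=q_{k+1}-q_k$ is $O(\alpha_k)$. The expansion leading to \eqref{eq:KL} becomes
\begin{equation}\label{eq:exact}
X_{k+1}-X_k=\ip{\mu_k-\pi_*}{z_k}+\tfrac12\sum_i\Var_{\mu_k^i}(z_k^i)+O(\alpha_k^3).
\end{equation}
By the zero-sum property, the first term has conditional mean $-\alpha_k(X_k+D(\mu_k\|\pi_*))$.

It follows that $\E_k[X_{k+1}-X_k]\leq-\alpha_kX_k+O(\alpha_k^2)$ and $(X_{k+1}-X_k)^2=O(\alpha_k^2X_k+\alpha_k^4)$. Together with \eqref{eq:zs}, these give
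\[
\E X_{k+1}^2\leq(1-2\alpha_k)\E X_k^2+O(k^{-3}).
\]
Since $2c>2$, Chung's lemma yields $\E X_k^2=O(k^{-2})$, and so $\E X_k^{3/2}=O(k^{-3/2})$.

The difference $\cq_k^i-\cu^i(\cdot,\pi_k^{-i})$ is multiplied by $1-\alpha_k$ at each stage. The proof of Theorem \ref{thm:main}(iii) gives $\pi_k\to\pi_*$ and $q_k\to U(\pi_*)$ almost surely. Hence $\cq_k^i\to\cu^i(\cdot,\pi_*^{-i})$ and $\hq_k^i\to\hu^i(\cdot,\pi_*^{-i})$ almost surely. At these limits, the increment $z_k^i/\alpha_k$ under the action profile $a$ is $\sum_{j:(i,j)\in E}\zeta^{ij}$, where
\[
\zeta^{ij}=\begin{cases}
\tilde u^{ij}(\cdot,a^j)&\text{if }(i,j)\in\uE,\\
\mathbb{I}_{\{\cdot=a^i\}}\,\tilde u^{ij}(a^i,a^j)/\pi_*^i(a^i)&\text{if }(i,j)\notin\uE.
\end{cases}
\]
Let $a\sim\pi_*$. Given $a^i$, these vectors are independent over $j$ and have mean zero. Also $\E\Var_{\pi_*^i}(\zeta^{ij})=\sigma_{ij}$. By bounded convergence, taking expectations in \eqref{eq:exact} gives
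\[
\E X_{k+1}=(1-2\alpha_k)\E X_k+\alpha_k^2\Big(\tfrac12\sum_{(i,j)\in E}\sigma_{ij}+o(1)\Big).
\]
Chung's lemma gives the stated limit.

Finally, the observed version of $\zeta^{ij}$ is the average of the hidden version over $a^i\sim\pi_*^i$. Since $\Var_{\pi_*^i}$ is convex, Jensen's inequality shows that observing $(i,j)$ does not increase $\sigma_{ij}$. \qed

\end{document}
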